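\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Intrinsic Policy Iteration: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Intrinsic policy iteration, introduced by Ma, maximizes reward together with the mutual information between an action and its future. Its convergence theorem was stated under three assumptions, one of which requires a series built from the iterates and the optimal policy to converge. In this work, we prove the theorem in about a page from Jensen's inequality, the AM--GM inequality and Fatou's lemma. The proof applies to discrete and continuous spaces, and of the three assumptions it keeps only the positivity of the initial policy. Like the original argument, it treats the law of the future given the state and action as fixed. We show that every multi-step future containing the next state reduces to this case. For futures that skip the next state the conclusion can be false, even under all three original assumptions.
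\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent can be rewarded for influencing its environment as well as for solving a task. A common measure of influence is the mutual information between an action and what follows it \cite{klyubin,leibfried}. This bonus depends on the policy, so the classical analysis of policy iteration does not apply to it directly. Ma \cite{ma} proposed a scheme that alternates policy evaluation with a single softmax update, and the main theorem of that paper (Theorem~4.5) asserts that the action values converge to the optimal ones. The argument given there uses two variational inequalities and an auxiliary Bellman operator with a frozen posterior. It bounds an average of Bellman gaps from both sides, with a summability assumption to control the lower side, and then passes to a limiting policy.

In this paper, we derive the theorem from one inequality, which expresses that a likelihood ratio has mean at most one. Applied to two consecutive iterates, it shows that the values increase. Applied to the optimal policy and each iterate, it gives functions of integral at most one whose product telescopes, and their geometric mean shows that the limiting value is optimal. There is no auxiliary operator, lower bound on the gaps, summability assumption or limiting policy. The divergence from the optimal policy to the initial one also never appears, so infinite action spaces need no separate treatment.

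The scope needs one clarification. The theorem in \cite{ma} is worded for any future sequence $\F$, while its proof uses the same kernel $p(\F|s,a)$ for all policies. We prove it for every such kernel, and for every multi-step future that contains the next state. Read as a claim about all futures whose law depends on the policy, the statement is false, and we give a six-state counterexample.

\section{Preliminaries}
\subsection{Notation}
We work with a discounted MDP having standard Borel state and action spaces $\mathcal{S}$ and $\mathcal{A}$, transition kernel $P$, bounded reward $r$ and discount $\gamma\in[0,1)$. All functions are measurable. A policy is a probability density $\pi(\cdot|s)$ with respect to a fixed $\sigma$-finite measure $da$, such as counting or Lebesgue measure, and null sets of actions are ignored. We write $\E_{s'}$ for the expectation over $s'\sim P(\cdot|s,a)$.

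\paragraph{Information Seeking RL}
Fix a temperature $\eta>0$, and let $\I^\pi(s)$ be the mutual information defined in the next section. The value functions are
\begin{equation}
V^\pi(s)=\E\Bigl[\sum_{t=0}^\infty\gamma^t\bigl(r(s_t,a_t)+\eta\,\I^\pi(s_t)\bigr)\Bigm| s_0=s\Bigr],
\qquad
Q^\pi(s,a)=r(s,a)+\gamma\,\E_{s'}[V^\pi(s')],
\end{equation}
where the actions follow $\pi$. As in the construction of these functions in \cite[Proposition~4.1]{ma}, the policies under consideration have bounded $\I^\pi$. As in the original theorem, $\pi^\star$ denotes an optimal policy, so that $V^\pi\le V^{\pi^\star}$ for all $\pi$.

\section{Mutual Information}
\label{sec:mi}
A future sequence $\F$ is an outcome drawn from a kernel $p(\F|s,a)$.\footnote{We write laws of $\F$ as densities. This loses nothing: under Assumption~\ref{ass:pos}, finiteness of $\I^{\pi_0}(s)$ makes $p(\cdot|s,a)$ absolutely continuous with respect to $p^{\pi_0}(\cdot|s)$ for almost every $a$.} A policy determines its marginal and the posterior of the action,
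\begin{equation}
p^\pi(\F|s)=\int\pi(a|s)\,p(\F|s,a)\,da,
\qquad
p^\pi(a|s,\F)=\frac{\pi(a|s)\,p(\F|s,a)}{p^\pi(\F|s)}.
\end{equation}
We split the mutual information into the contributions of single actions:
\begin{equation}
d^\pi(s,a)=\KL\bigl(p(\cdot|s,a)\,\big\|\,p^\pi(\cdot|s)\bigr)\ge0,
\qquad
\I^\pi(s)=\E_{a\sim\pi}[d^\pi(s,a)].
\end{equation}
Wherever $\pi(a|s)>0$, taking logarithms in the formula for the posterior gives
\begin{equation}
\label{eq:bayes}
\E_{\F\sim p(\cdot|s,a)}[\log p^\pi(a|s,\F)]=\log\pi(a|s)+d^\pi(s,a).
\end{equation}

\section{Intrinsic Policy Iteration}
\label{sec:ipi}
We first recall policy evaluation, then the iteration, and then state the theorem. For a bounded function $V$ on $\mathcal{S}$, define
\begin{equation}
\T^\pi V(s)=\E_{a\sim\pi}\bigl[r(s,a)+\gamma\,\E_{s'}[V(s')]+\eta\,d^\pi(s,a)\bigr],
\end{equation}
so that $V^\pi=\T^\pi V^\pi=\E_{a\sim\pi}[Q^\pi+\eta\,d^\pi]$. We need only the usual comparison principle of dynamic programming \cite{puterman}, whose proof is recalled in Appendix~\ref{app:compare}.

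\begin{proposition}
\label{prop:compare}
Let $V$ be bounded. If $V\le\T^\pi V$, then $\T^\pi V\le V^\pi$. If $\T^\pi V\le V$, then $V^\pi\le V$.
\end{proposition}

Ma's iteration takes $\pi_{k+1}(a|s)$ proportional to $\exp\bigl(Q^{\pi_k}(s,a)/\eta+\E_\F[\log p^{\pi_k}(a|s,\F)]\bigr)$. By Equation~\eqref{eq:bayes}, this is
\begin{equation}
\label{eq:update}
\pi_{k+1}(a|s)=\frac{\pi_k(a|s)\exp\bigl(Q^{\pi_k}(s,a)/\eta+d^{\pi_k}(s,a)\bigr)}{Z_k(s)},
\end{equation}
where $Z_k(s)$ is the normalizing constant. The theorem, here as in \cite{ma}, concerns an iteration that is well defined: each $Z_k(s)$ is finite and each $\I^{\pi_k}$ is bounded. No uniformity in $k$ is required, and both properties are automatic when $\mathcal{A}$ is finite.

\begin{assumption}
\label{ass:pos}
$\pi_0(a|s)>0$ for all $s$ and $a$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:pos}, for any kernel $p(\F|s,a)$ and every $(s,a)\in\mathcal{S}\times\mathcal{A}$, the sequence $Q^{\pi_k}(s,a)$ is nondecreasing and
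\begin{equation}
\lim_{k\to\infty}Q^{\pi_k}(s,a)=Q^{\pi^\star}(s,a).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The original statement has two further hypotheses, which we do not use. The first is that $\pi^\star$ has bounded entropy; for us it suffices that $\pi^\star$, like every policy, has a density. The second is that, for every $(s,a)$, the series
\begin{equation}
\label{eq:series}
\sum_{k=0}^\infty\E_{s'}[\delta_k(s')],
\qquad
\delta_k(s')=\bigl(\E_{\pi^\star}-\E_{\pi_{k+1}}\bigr)\Bigl[\eta\log\frac{p^{\pi^\star}(a'|s',\F')}{\pi^\star(a'|s')}+Q^{\pi_k}(s',a')\Bigr],
\end{equation}
converges. Here $\E_\pi$ averages over the action $a'$ and future $\F'$ generated by $\pi$ from $s'$.

\section{Multi-Step Future Sequences}
When $\F$ reaches beyond the first transition, its law given $(s,a)$ depends on the later actions. The definitions of Section~\ref{sec:mi} must then be read with a kernel $p^\pi(\F|s,a)$ that varies with the policy.

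\subsection{Futures That Contain the Next State}
Suppose that $\F_t=(\F_t^0,\F_t^1)$, where $\F_t^0$ is $s_{t+1}$ or $(s_{t+1},r_t)$, and $\F_t^1$ is any function of the trajectory from time $t+1$ on. This includes $n$-step transitions and the whole remaining trajectory. By the Markov property, $a_t$ and $\F_t^1$ are independent given $(s_t,\F_t^0)$. Hence, for every policy,
\begin{equation}
p^\pi(a_t|s_t,\F_t)=p^\pi(a_t|s_t,\F_t^0).
\end{equation}
The mutual information and the update involve the future only through this posterior. They are therefore the same for $\F_t$ as for $\F_t^0$, whose kernel does not depend on the policy.

\begin{corollary}
Under Assumption~\ref{ass:pos}, the conclusion of Theorem~\ref{thm:main} holds for every subsequence of future states and rewards that contains $s_{t+1}$.
\end{corollary}

\subsection{Futures That Skip the Next State}
If $s_{t+1}$ is hidden, the policy at one state can change the information earned at an earlier state. The update \eqref{eq:update} does not account for this effect, and the additional hypotheses of \cite{ma} do not exclude it.

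\begin{proposition}
\label{prop:counter}
For $\F_t=s_{t+2}$, there is an MDP with six states and two actions in which an optimal policy of bounded entropy exists, $\pi_0$ is uniform, and the series \eqref{eq:series} converges for all $(s,a)$, but $Q^{\pi_k}$ does not converge to $Q^{\pi^\star}$.
\end{proposition}

The example is given in Appendix~\ref{app:counter}. It plays no part in the proof of Theorem~\ref{thm:main}.

\section{Related Work}
\paragraph{Intrinsic Motivation}
Empowerment was introduced in \cite{klyubin}. Leibfried, Pascual-D\'iaz and Grau-Moya \cite{leibfried} combine its one-step version with reward, and prove convergence of a value iteration that runs a Blahut--Arimoto loop inside each backup. The iteration studied here and the statement of its convergence are due to Ma \cite{ma}, whose argument is the only earlier one we know. That argument relies on finiteness of $\KL(\pi^\star\|\pi_0)$, which bounded entropy and positivity do not ensure on infinite action spaces. It also takes for granted that a limiting policy exists, and that the Bellman gaps vanish once their averages do. Our proof avoids these three points. Monotonicity of the values is proved separately in \cite[Theorem~5.1]{ma}, in the manner of soft policy improvement \cite{haarnoja}; we reprove it in our first step.

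\paragraph{The Blahut--Arimoto Algorithm}
For $\gamma=0$ and $r=0$, Equation~\eqref{eq:update} is the capacity algorithm of Arimoto \cite{arimoto} and Blahut \cite{blahut}. We borrow two ideas from its analysis: placing $\log Z_k$ between consecutive values, and telescoping the ratios $\pi_{k+1}/\pi_k$. The second is also used in \cite{ma}. The classical analysis rests on the two bounds $0\le\E_{a\sim\nu}[d^\pi-d^\nu]\le\KL(\nu\|\pi)$, which He, Saunderson and Fawzi \cite{he} interpret as convexity and relative smoothness. On finite alphabets, Lemma~\ref{lem:ratio} follows from these bounds and the Gibbs variational principle, so it is best seen as their exponential form. Our contribution is to use this one form for both halves of the proof, and to telescope at each action before integrating. The initial policy then enters only through a factor $\pi_0^{1/(n+1)}$, which tends to one.

\paragraph{Policy Mirror Descent}
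When $\F$ carries no information, Equation~\eqref{eq:update} is the softmax natural policy gradient. Agarwal, Kakade, Lee and Mahajan \cite{agarwal} analyze it by bounding the improvement below in terms of $\log Z_k$, and combining the performance difference lemma with a KL potential. Xiao \cite{xiao} extends this to other Bregman divergences. Liu, Li and Wei \cite{liu} work with the state-wise Bellman improvement, as we do. These analyses give rates for finite MDPs, whereas Theorem~\ref{thm:main}, like the original, asserts only convergence. An infinite initial KL potential is handled in \cite{smoothing}, for a different algorithm, by smoothing under additional regularity conditions.

\section{Conclusion}
Intrinsic policy iteration converges to the optimal action values from any positive initial policy, provided that the future has a fixed kernel or contains the next state. One likelihood-ratio inequality gives both the monotonicity of the values and the optimality of their limit. Futures that skip the next state can defeat the iteration, and designing a convergent update for them is left for future work.

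\newpage
\appendix

\section{Proof of Proposition \ref{prop:compare}}
\label{app:compare}
\begin{proof}
The value $(\T^\pi)^nV(s)$ is the expected sum of the first $n$ terms defining $V^\pi(s)$, plus $\gamma^n\E[V(s_n)]$. It therefore tends to $V^\pi(s)$. Since $\T^\pi$ preserves order, this sequence is nondecreasing if $V\le\T^\pi V$ and nonincreasing if $\T^\pi V\le V$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
We omit the state from the notation. Every formula holds at each state, and integrals are taken over actions.

\begin{lemma}
\label{lem:ratio}
For policies $\mu$ and $\pi$ with $\pi>0$,
\begin{equation}
\E_{a\sim\mu}\bigl[e^{d^\mu(a)-d^\pi(a)}\bigr]\le1.
\end{equation}
\end{lemma}
\begin{proof}
Both divergences are finite for $\mu$-almost every $a$, because $\I^\mu$ and $\I^\pi$ are finite and $\pi>0$. For such $a$, Jensen's inequality gives
\begin{equation}
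e^{d^\mu(a)-d^\pi(a)}
=\exp\E_{\F\sim p(\cdot|a)}\Bigl[\log\frac{p^\pi(\F)}{p^\mu(\F)}\Bigr]
\le\E_{\F\sim p(\cdot|a)}\Bigl[\frac{p^\pi(\F)}{p^\mu(\F)}\Bigr].
\end{equation}
When $a\sim\mu$, the future has density $p^\mu$, so the right side has mean at most one.
\end{proof}

\begin{proof}[Proof of the theorem]
Dividing rewards and values by $\eta$, with the kernel $p$ unchanged, we may take $\eta=1$. Write $V_k,Q_k,d_k$ for the quantities belonging to $\pi_k$, and $d_\star$ for $d^{\pi^\star}$. The update is
\begin{equation}
\label{eq:short}
Z_k\,\pi_{k+1}=\pi_k\,e^{Q_k+d_k}.
\end{equation}
By induction every $\pi_k$ is positive, and $d_k$ is finite because its mean under $\pi_k$ is finite.

\medskip\noindent
\emph{Step 1: the values increase.}
Jensen's inequality gives $V_k=\E_{a\sim\pi_k}[Q_k+d_k]\le\log Z_k$. Next, Lemma~\ref{lem:ratio}, Equation~\eqref{eq:short} and Jensen's inequality give, in this order,
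\begin{equation}
1\ge\int\pi_k\,e^{d_k-d_{k+1}}
=Z_k\int\pi_{k+1}\,e^{-Q_k-d_{k+1}}
\ge Z_k\exp\bigl(-\T^{\pi_{k+1}}V_k\bigr).
\end{equation}
Thus $V_k\le\log Z_k\le\T^{\pi_{k+1}}V_k$. By Proposition~\ref{prop:compare} and the optimality of $\pi^\star$,
\begin{equation}
V_k\le\log Z_k\le V_{k+1}\le V^{\pi^\star}.
\end{equation}
So $V_k$ and $\log Z_k$ increase to the same bounded function $V_\infty\le V^{\pi^\star}$. By monotone convergence, $Q_k$ increases to $Q_\infty=r+\gamma\,\E_{s'}[V_\infty(s')]$.

\medskip\noindent
\emph{Step 2: the limit is optimal.}
Define
\begin{equation}
h_k=\pi^\star e^{d_\star-d_k},
\qquad
f_k=\pi^\star e^{d_\star+Q_k}/Z_k,
\qquad
f=\pi^\star e^{d_\star+Q_\infty-V_\infty},
\end{equation}
all taken to be zero where $\pi^\star=0$. Equation~\eqref{eq:short} says that $\pi_kf_k=\pi_{k+1}h_k$, and therefore
\begin{equation}
\pi_0\,f_0\cdots f_{n-1}=\pi_n\,h_0\cdots h_{n-1}.
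\end{equation}
We have $\int\pi_n=1$, and $\int h_k\le1$ by Lemma~\ref{lem:ratio}. The AM--GM inequality now gives
\begin{equation}
\int(\pi_0\,f_0\cdots f_{n-1})^{1/(n+1)}
\le\int\frac{\pi_n+h_0+\dots+h_{n-1}}{n+1}\le1.
\end{equation}
By Step~1, $f_k\to f$ pointwise. Since $0<\pi_0<\infty$, the geometric mean on the left also tends to $f$, so $\int f\le1$ by Fatou's lemma. Jensen's inequality then yields
\begin{equation}
\T^{\pi^\star}V_\infty-V_\infty=\E_{a\sim\pi^\star}[d_\star+Q_\infty-V_\infty]\le\log\int f\le0.
\end{equation}
By Proposition~\ref{prop:compare}, $V^{\pi^\star}\le V_\infty$. Hence $V_\infty=V^{\pi^\star}$ and $Q_\infty=Q^{\pi^\star}$.
\end{proof}

\section{Proof of Proposition \ref{prop:counter}}
\label{app:counter}
\begin{proof}
Take $\eta=1$, any $\gamma\in(0,1)$, states $o,w,x,y,u,v$ and actions $1,2$. The law of the next state is given by the following table.
\begin{center}
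\begin{tabular}{lccccc}
\toprule
 & $o$ & $w$ & $x$ & $y$ & $u$ or $v$\\
\midrule
action $1$ & $w$ & $x$ & $\frac12u+\frac12v$ & $\frac34u+\frac14v$ & $u$\\[3pt]
action $2$ & $w$ & $y$ & $\frac12u+\frac12v$ & $\frac14u+\frac34v$ & $u$\\
\bottomrule
\end{tabular}
\end{center}
Let $\bar\pi$ be a policy that is uniform at $w$ and plays $1$ at $y$. Under $\bar\pi$ the two actions at $w$ give different laws of $s_{t+2}$, so $c=\I^{\bar\pi}(w)$ is positive. Set $r(w,2)=-c$ and all other rewards to zero.

At every state other than $w$, and under every policy, $s_{t+2}$ is independent of the action. Hence $V^\pi$ and $Q^\pi$ vanish at $x,y,u,v$, and
\begin{equation}
Q^\pi(w,a)=r(w,a),\qquad
V^\pi(w)=\I^\pi(w)-c\,\pi(2|w),\qquad
V^\pi(o)=Q^\pi(o,a)=\gamma V^\pi(w).
\end{equation}
By continuity and compactness, some policy $\pi^\star$ maximizes $V^\pi(w)$. It is then optimal at all states, its entropy is at most $\log2$, and $V^{\pi^\star}(w)\ge V^{\bar\pi}(w)=c/2$.

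\medskip\noindent
\emph{The iteration misses the optimum.}
Start from the uniform policy. Away from $w$, we have $d^{\pi_k}=0$ and $Q^{\pi_k}$ is constant in the action, so the policy stays uniform there. Both actions at $w$ therefore make $s_{t+2}$ uniform on $\{u,v\}$, and $d^{\pi_k}(w,\cdot)=0$. The update gives $\pi_k(2|w)=1/(1+e^{ck})$, so
\begin{equation}
\lim_{k\to\infty}Q^{\pi_k}(o,a)=0<\gamma c/2\le Q^{\pi^\star}(o,a).
\end{equation}

\medskip\noindent
\emph{The series converges.}
By Bayes' rule, the logarithm in \eqref{eq:series} equals
\begin{equation}
\ell=\log\frac{p^{\pi^\star}(\F'|s',a')}{p^{\pi^\star}(\F'|s')}.
\end{equation}
This form, which is also used in \cite[Appendix~D]{ma}, gives its meaning at actions that $\pi^\star$ never plays. Both actions have positive probability under $\pi^\star(\cdot|w)$, since otherwise $V^{\pi^\star}(w)\le0$. For $s'\ne w$, we then have $\ell=0$ on all possible futures and $Q^{\pi_k}(s',\cdot)$ is constant, so $\delta_k(s')=0$.

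It remains to consider $s'=w$. With the policy fixed elsewhere, the derivative of $V^\pi(w)$ with respect to $\pi(2|w)$ is $d^\pi(w,2)-c-d^\pi(w,1)$. It vanishes at the interior maximizer $\pi^\star$, and so
\begin{equation}
d^{\pi^\star}(w,1)=d^{\pi^\star}(w,2)-c=V^{\pi^\star}(w)=\E_{\pi^\star}[\ell+r].
\end{equation}
The law of the future after action $1$ is the same for all policies. Under $\pi_{k+1}$, the conditional mean of $\ell+r$ given action $1$ is therefore $V^{\pi^\star}(w)$. Given action $2$, the future is uniform and the conditional mean is a constant $b$ independent of $k$. This constant is finite, because all probabilities appearing in $\ell$ lie in $[\frac14,\frac34]$. Thus
\begin{equation}
\delta_k(w)=\frac{V^{\pi^\star}(w)-b}{1+e^{c(k+1)}},
\end{equation}
which is summable.
\end{proof}

\end{document}
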